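\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}
\title{Prior-free regulation of a single-server queue with arbitrary arrival times and dynamically chosen service durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In queues where customers choose their service durations, the optimal price depends on the law of the arrivals and on the law of the preferences. This work shows that a constant share of the optimal welfare can be secured without knowing either. The model is a non-preemptive first-come first-served queue with one server, no balking and a linear waiting cost with mean rate $\gamma$. The customers' marginal utilities are iid nonincreasing processes with an integrable positive part. The benchmark is a planner who dictates the service durations and knows all arrival times and utility paths in advance. Let $\varphi$ be the golden ratio. Charging the customer in service $\varphi\gamma n$ per minute while $n$ others wait yields at least $\varphi^{-2}\approx0.382$ of the benchmark, in expectation, for \textit{every} sequence of arrival times. Charging $2\gamma n$ yields at least one half when the interarrival times are reversible in law, \textit{e.g.,} for renewal arrivals. Both constants are exact for these prices, and no online mechanism guarantees more than $\varphi^{-1}\approx0.618$. Steeper prices yield a share arbitrarily close to one of the benchmark computed with a larger waiting cost. Finally, the nondecreasing queue-length prices which guarantee a positive share are characterized.
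\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 68W27.

\section{Introduction}
Since \cite{Naor1969,Edelson1975}, the standard remedy for overuse of a queue has been a toll which makes customers face the delay that they cause. A toll of this kind is computed from the parameters of the model, and a regulator seldom knows them. This explains the interest in schemes which work for all parameter values at once. When the decision is whether to join a Markovian queue, such schemes exist \cite{Hassin1985,HavivOz2018}, and for the observable queue they have been characterized \cite{Scarsini2024}.

In many facilities the decision is how long to stay. Pricing and control of queues with adjustable service times are studied in, \textit{e.g.,} \cite{Ha2001,Ata2006,Hopp2007,Feldman2022,Lin2023,Elmachtoub2026}. The starting point of this work is the model of Jacobovic \cite{Jacobovic2022}. There, the marginal utility of a customer is a nonincreasing stochastic process, which he watches during service while deciding when to leave. For Poisson arrivals, \cite{Jacobovic2022} proves that the best price which depends only on the service duration is quadratic. Its coefficients solve an optimization problem which involves the arrival rate and the law of the utility process. That paper also observes that the queue length could be used to do better, and it asks what can be said when arrivals are not Poisson.

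This work gives an answer which needs no model of the arrival times. Let $\gamma$ be the mean cost of a minute of waiting. Fix $\kappa>1$ and charge the customer in service $\kappa\gamma n$ per minute, where $n$ is the current number of waiting customers. Under this price the planner needs no statistical information, and the customers need none either. Their best reply is to leave when their marginal utility falls to the posted rate. Let $W$ be the resulting expected welfare. Let $H_\beta$ be the expected welfare of a planner who has waiting cost $\beta$, serves in order of arrival, and chooses the durations with full knowledge of the future. The main result is that, for iid nonincreasing marginal utilities with an integrable positive part,
\begin{align*}
W&\geq\left(1-\kappa^{-1}\right)H_{\kappa(\kappa-1)\gamma}&&\text{for all arrival times,}\\
W&\geq\left(1-\kappa^{-1}\right)H_{(\kappa-1)\gamma}&&\text{for arrivals which are reversible in law.}
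\end{align*}
With $\kappa=\varphi\equiv(1+\sqrt5)/2$ the first line reads $W\geq\varphi^{-2}H_\gamma$. With $\kappa=2$ the second reads $W\geq H_\gamma/2$. For large $\kappa$ the share is close to one, and the inflation of the waiting cost in the second line is within a factor of two of the least that any online mechanism needs for that share. The best possible share against $H_\gamma$ is not determined here. It is shown to be at most $\varphi^{-1}$.

The closest earlier result is due to Fiat, Mansour and Nadav \cite{Fiat2008}, who studied admission control in Naor's model with adversarial arrivals and unit service times. For identical rewards they proved that the optimal competitive ratio is the golden ratio. For different rewards, \cite{Fiat2008,FeldmanNaor2017} obtained constant ratios under restrictions on the rewards, and \cite{FeldmanNaor2017} showed that some restriction is necessary. In those models every job has the same known length and a reward which is revealed on arrival. Here the length is chosen by the customer, its value is a private random concave function which is revealed only during service, and values and durations may range over arbitrarily many scales.

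Several other ideas used below have precedents. Prices proportional to a queue length underlie drift methods in network control. For arbitrary traffic with bounded increments, these give additive bounds against a planner with finite lookahead \cite{Neely2010}. The bounds here are multiplicative, allow unbounded bursts and hold against unlimited lookahead. Marking up a marginal cost appears in \cite{Blum2011}, and comparison with a handicapped optimum appears in, \textit{e.g.,} \cite{Roughgarden2002}. Constant guarantees for static prices in a Markovian queue with known parameters are given in \cite{Bergquist2023}.

With arbitrary arrivals there is no steady state and no formula for the mean waiting time, so the method of \cite{Jacobovic2022} does not apply. The proof has two stages instead. First, the welfare is split into revenue and customer surplus, as is usual for prophet inequalities \cite{SamuelCahn1984,FGL2015}. Second, the hindsight optimum is bounded by these two quantities. This cannot be done customer by customer, because a valuable customer may be delayed until a burst of arrivals drives him out. The new step is to represent both the surplus and the hindsight bound by families of intervals, and to observe that one family is a dilation of the other. The dilation factor is smaller when the hindsight planner faces the arrivals in reverse order, which explains the role of reversibility.

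Section \ref{sec:model} describes the model and Section \ref{sec:planner} defines the benchmark. Section \ref{sec:main} states and discusses the results. The lower bounds are proved in Section \ref{sec:proof}, with one lemma left to the Appendix, and the upper bounds in Section \ref{sec:limits}. Section \ref{sec:longrun} treats long-run averages and Section \ref{sec:future} lists open questions.

Throughout, $a\wedge b\equiv\min\{a,b\}$ and $a^+\equiv\max\{a,0\}$. For a Borel set $B\subseteq\mathbb{R}$, $1_B$ is its indicator and $|B|\in[0,\infty]$ is its Lebesgue measure. An integral without limits is taken over $\mathbb{R}$.

\section{Model description}\label{sec:model}
There are $N$ customers, who arrive at times $\tau_1\leq\ldots\leq\tau_N$. Write $\bt\equiv(\tau_1,\ldots,\tau_N)$ and $A(t)\equiv\#\{i;\tau_i\leq t\}$. One server serves them in order of arrival, without preemption. There is no balking or reneging, but a customer who reaches the server may leave at once.

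Let $V(\cdot),V_1(\cdot),V_2(\cdot),\ldots$ be iid real-valued processes on $[0,\infty)$ with nonincreasing right-continuous paths. A service of $s$ minutes is worth $\int_0^sV_i(u)du$ to customer $i$. If the server has a nondecreasing marginal cost, as in \cite{Jacobovic2022}, it is passed on to the customer and $V_i$ is net of it. The only further assumption on $V$ is
\begin{equation}\label{eq:integrable}
E\int_0^\infty V^+(s)ds<\infty\,.
\end{equation}
Without it, the last customer alone would generate infinite expected welfare.

A minute of waiting, excluding service, costs $\gamma\in(0,\infty)$. One may equally let the cost rates be iid with mean $\gamma$ and independent of everything else. As long as no schedule depends on them, expected welfare is the same.

A \textit{queue-length price} is a nondecreasing function $p:\{0,1,\ldots\}\to[0,\infty)$. The customer in service pays $p(n)$ per minute while $n$ others wait, and he sees the current rate. The server is work-conserving. If customer $i$ starts service at time $\sigma_i$, then his net marginal utility after $s$ minutes is $V_i(s)-p\left(A(\sigma_i+s)-i\right)$. This is nonincreasing and right-continuous in $s$. Hence, on every sample path, the smallest duration which maximizes his net utility is
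\begin{equation}\label{eq:stop}
S_i\equiv\inf\left\{s\geq0;V_i(s)\leq p\left(A(\sigma_i+s)-i\right)\right\}\,,
\end{equation}
where $\inf\emptyset=\infty$. This is a stopping time for the information that he has, so it is optimal whatever he believes about the future. As in \cite{Jacobovic2022}, ties are broken in favour of leaving earlier. Thus the system evolves by \eqref{eq:stop} and
\begin{equation}\label{eq:recursion}
\sigma_1=\tau_1\ \ ,\ \ \sigma_{i+1}=\max\{\tau_{i+1},\sigma_i+S_i\}\,.
\end{equation}
If $p(1)>0$, then \eqref{eq:integrable} implies that $\sigma_1,\ldots,\sigma_N$ are finite almost surely. Payments are transfers, so the expected social welfare is
\begin{equation}
W(p;\bt)\equiv E\sum_{i=1}^N\left[\int_0^{S_i}V_i(s)ds-\gamma(\sigma_i-\tau_i)\right]\,.
\end{equation}
The prices of main interest are
\begin{equation}
p_\kappa(n)\equiv\kappa\gamma n\ \ ,\ \ n=0,1,\ldots
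\end{equation}

\section{The social planner's problem}\label{sec:planner}
A \textit{schedule} consists of finite start times $\sigma_i\geq\tau_i$ and durations $S_i\geq0$ such that $\sigma_{i+1}\geq\sigma_i+S_i$ for $i<N$. For $\beta>0$, the \textit{hindsight optimum} with waiting cost $\beta$ is
\begin{equation}
H_\beta(\bt)\equiv E\sup_{\text{schedules}}\ \sum_{i=1}^N\left[\int_0^{S_i}V_i(s)ds-\beta(\sigma_i-\tau_i)\right]\,.
\end{equation}
The supremum is inside the expectation, so the schedule may depend on all arrival times and all utility paths. It is measurable, since it suffices to use rational durations and \eqref{eq:recursion}. The quantity $H_\beta(\bt)$ is finite, nonnegative and nonincreasing in $\beta$.

No price function or centralized control of the durations yields more than $H_\gamma$. This remains true under any other non-preemptive discipline which does not use information on the utilities of unserved customers. Indeed, listed in order of service the utility processes are still iid, and the total waiting time depends only on the sets of arrival and start times.

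The arrival vector may also be random and independent of the utility processes. In that case $W(p;\bt)$ and $H_\beta(\bt)$ include an expectation over $\bt$. The \textit{reversal} of $\bt$ is
\begin{equation}
\hat\bt\equiv(-\tau_N,\ldots,-\tau_1)\,.
\end{equation}
Call $\bt$ \textit{reversible} if $\bt$ and $\hat\bt$ have interarrival vectors with the same law. Then $H_\beta(\hat\bt)=H_\beta(\bt)$. Examples are the first $N$ points of any renewal process, exchangeable interarrival times, and interarrival times which form a stationary reversible Markov chain. A deterministic reversible vector is called \textit{symmetric}.

The planner knows $\gamma$ but not $N$, $\bt$ or the law of $V$. He therefore evaluates a price by its \textit{guarantee}
\begin{equation}
r(p)\equiv\inf\frac{W(p;\bt)}{H_\gamma(\bt)}\,,
\end{equation}
where the infimum is over all $N$, all $\bt$ and all laws of $V$ as in Section \ref{sec:model} with $H_\gamma(\bt)>0$. Let $r_{\rm rev}(p)\geq r(p)$ be the same infimum over reversible arrivals only.

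\section{The main result}\label{sec:main}
\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, for every $\kappa>1$ and every arrival vector $\bt$,
\begin{align}
W(p_\kappa;\bt)&\geq\left(1-\kappa^{-1}\right)H_{\kappa(\kappa-1)\gamma}(\bt)\,,\label{eq:main1}\\
W(p_\kappa;\bt)&\geq\left(1-\kappa^{-1}\right)H_{(\kappa-1)\gamma}(\hat\bt)\,.\label{eq:main2}
\end{align}
In neither inequality can $1-\kappa^{-1}$ be replaced by a larger constant, even for symmetric arrivals. In particular,
\begin{equation}\label{eq:constants}
r(p_\varphi)=\varphi^{-2}\ \ ,\ \ r_{\rm rev}(p_2)=\frac12\,.
\end{equation}
\end{theorem}

The next result shows that linear growth with a strict markup is exactly what a queue-length price needs.

\begin{theorem}\label{thm:char}
For a queue-length price $p$, the following are equivalent:
\begin{description}
\item[(a)] $r(p)>0$.
\item[(b)] $r_{\rm rev}(p)>0$.
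\item[(c)] There are constants $\gamma<c_1\leq c_2<\infty$ such that $c_1n\leq p(n)\leq c_2n$ for every $n\geq0$.
\end{description}
In addition, every queue-length price satisfies $r_{\rm rev}(p)\leq1/\sqrt3\approx0.577$.
\end{theorem}

Much more general mechanisms are limited too. An \textit{online mechanism} is a possibly randomized rule which produces a schedule, and whose actions before any time $t$ depend on the arrivals only through those before $t$. It may know the law of $V$ and may dictate the durations. It is not told $N$.

\begin{theorem}\label{thm:online}
Let $r,b>0$. Suppose that for every law of $V$ some online mechanism has expected welfare at least $rH_{b\gamma}(\bt)$ for all symmetric $\bt$. Then
\begin{equation}\label{eq:frontier}
r^2+\frac rb\leq1\,.
\end{equation}
In particular, $b=1$ implies $r\leq\varphi^{-1}$.
\end{theorem}
The case $b=1$ is the counterpart of the golden-ratio bound of \cite{Fiat2008}, and the proof is in the same spirit. By \eqref{eq:frontier}, a share $r$ requires $b\geq r/(1-r^2)$. For reversible arrivals, \eqref{eq:main2} attains that share with $b=r/(1-r)$, which is larger by the factor $1+r<2$.

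\subsection{Externalities}
The price $p_1$ charges a customer exactly the waiting cost which is incurred while he holds the server. By Theorem \ref{thm:char} it guarantees no positive share. It ignores the delay passed on to later arrivals, and in overload the queue grows until waiting consumes almost all the value of service. The correct charge for this second externality depends on the future. Theorem \ref{thm:main} shows that a fixed markup on the visible externality can replace it at the cost of a constant factor.

On every sample path the revenue from $p_\kappa$ is $\kappa\gamma$ times the total waiting time. The planner can therefore refund $\gamma$ per minute of waiting and still make no loss. If all customers have cost rate $\gamma$, then none of them ends with negative utility, and none would gain by balking or reneging.

\subsection{Comparison with prices which depend only on duration}
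Let the arrivals be Poisson with rate one, $V=1_{[0,1)}$ and $\gamma\geq1$. Consider a price which depends only on duration and induces a stable queue with a square-integrable service time $S$. By the Pollaczek--Khinchine formula, its long-run welfare per customer is
\[
E(S\wedge1)-\frac{\gamma ES^2}{2(1-ES)}\leq ES-\frac{\gamma(ES)^2}{2}\leq\frac1{2\gamma}\,.
\]
Under $p_2$ each customer stays for one minute or until the next arrival, whichever comes first. Nobody waits, and the welfare per customer is $1-e^{-1}$. Thus the optimal quadratic price of \cite{Jacobovic2022}, which is tuned with full information, can earn an arbitrarily small fraction of what $p_2$ earns. In the other direction, under \eqref{eq:integrable}, Corollary \ref{cor:longrun} below shows that $p_2$ always earns at least half of what the quadratic price earns.

\subsection{The assumptions on the preferences}
Theorem \ref{thm:main} fails if the utilities are not identically distributed. Let $c\equiv\kappa\gamma$. Two customers arrive at time $0$ with $V_1=2c1_{[0,1)}$ and $V_2=v1_{[0,1)}$, and $\lceil v/c\rceil$ customers with zero utility arrive at time $1$. Under $p_\kappa$ the welfare is $2c-\gamma$. In hindsight it is at least $v$, which is arbitrary.

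It also fails without diminishing marginal utility. Let $\tau_i=i$, and let each customer gain $v\in(\gamma,c)$ on completing two minutes of service and nothing otherwise. Under $p_\kappa$ only the last customer stays. Serving every second customer yields at least $\lfloor N/2\rfloor(v-\gamma)$.

\section{Proof}\label{sec:proof}
This section proves \eqref{eq:main1}, \eqref{eq:main2} and the implication \textbf{(c)}$\Rightarrow$\textbf{(a)}. By conditioning, assume that $\bt$ is deterministic.

Call a deterministic vector $\bs=(\sigma_1,\ldots,\sigma_N)\in\mathbb{R}^N$ \textit{admissible} if it is nondecreasing and $\sigma_i\geq\tau_i$ for all $i$. For such a vector and $c>0$ define
\begin{align}
D(\bs)&\equiv\sum_{i=1}^N(\sigma_i-\tau_i)\,,\\
G_c(\bs)&\equiv\sum_{i=1}^NE\int_0^\infty\left[V(s)-c\left(A(\sigma_i+s)-i\right)\right]^+ds\,.
\end{align}
Both are deterministic functions of $\bs$. The first is the total waiting time. The second is the total expected surplus of customers who start service at the times $\sigma_i$ and face the price $cn$. The two stages are:
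\begin{description}
\item[Stage 1: Revenue and surplus.] Bound $W$ from below by $D$ and $G_c$, evaluated at the start times which the price induces.
\item[Stage 2: Bounding the hindsight optimum.] Bound $H_\beta$ from above by $D$ and $G_c$, evaluated at an arbitrary admissible vector.
\end{description}

\subsection{Revenue and surplus}
\begin{proposition}\label{prop:lower}
Let $p$ be a queue-length price with $c_1n\leq p(n)\leq c_2n$ for all $n$, where $c_1>\gamma$. Let $\bs$ be the random vector given by \eqref{eq:stop} and \eqref{eq:recursion}. Then
\begin{equation}
W(p;\bt)\geq(c_1-\gamma)ED(\bs)+EG_{c_2}(\bs)\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $n_i(s)\equiv A(\sigma_i+s)-i$. Customers wait only while someone is being served, so $D(\bs)=\sum_i\int_0^{S_i}n_i(s)ds$. By \eqref{eq:stop}, the realized welfare equals
\[
\sum_{i=1}^N\int_0^{S_i}\left[p(n_i(s))-\gamma n_i(s)\right]ds+\sum_{i=1}^N\int_0^\infty\left[V_i(s)-p(n_i(s))\right]^+ds\,.
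\]
The first sum is at least $(c_1-\gamma)D(\bs)$. The second does not increase if $p(n)$ is replaced by $c_2n$. After this replacement its expectation is $EG_{c_2}(\bs)$, because $\sigma_i$ is a function of $V_1,\ldots,V_{i-1}$ and hence independent of $V_i$.
\end{proof}

\subsection{Bounding the hindsight optimum}
\begin{proposition}\label{prop:upper}
For every admissible $\bs$ and all $c,\beta>0$,
\begin{equation}\label{eq:upper1}
H_\beta(\bt)\leq cD(\bs)+\left(1+\frac c\beta\right)G_c(\bs)\,.
\end{equation}
If $c\geq\beta$, then also
\begin{equation}\label{eq:upper2}
H_\beta(\hat\bt)\leq cD(\bs)+\frac c\beta\,G_c(\bs)\,.
\end{equation}
\end{proposition}

The proof uses two lemmata. For $v>0$ let
\begin{equation}
L(v)\equiv\left|\{s\geq0;V(s)>v\}\right|\,,
\end{equation}
and define $L_j(v)$ in the same way from $V_j$. The function $L$ is nonincreasing, and $\int_0^\infty EL(v)dv<\infty$ by \eqref{eq:integrable}. The first lemma is a weak duality bound, in which $y(t)$ is a shadow price for the server at time $t$.

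\begin{lemma}\label{lem:dual}
Let $y:\mathbb{R}\to[0,\infty)$ be deterministic and integrable, and let
\begin{equation}\label{eq:e}
e_j(v)\equiv\left|\left\{t\geq\tau_j;\ \beta\left(A(t)-j\right)+y(t)<v\right\}\right|\,.
\end{equation}
Then
\begin{equation}
H_\beta(\bt)\leq\int y(t)dt+\sum_{j=1}^N\int_0^\infty E\left[L(v)\wedge e_j(v)\right]dv\,.
\end{equation}
\end{lemma}
\begin{proof}
Fix a realization and a schedule $(\sigma_j^*,S_j^*)$. While customer $j$ is served at time $t$, exactly $A(t)-j$ customers wait. The service intervals are disjoint. Hence the value of the schedule is at most
\begin{align*}
\sum_j\int_{\sigma^*_j}^{\sigma^*_j+S^*_j}&\left[V_j(t-\sigma^*_j)-\beta(A(t)-j)\right]dt\\
&\leq\int y(t)dt+\sum_j\int_{\sigma^*_j}^\infty\left[V_j(t-\sigma^*_j)-\beta(A(t)-j)-y(t)\right]^+dt\,.
\end{align*}
Now use
\begin{equation}\label{eq:layers}
(a-b)^+=\left|\{v>0;b<v<a\}\right|\ \ ,\ \ a\in\mathbb{R},\ b\geq0\,,
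\end{equation}
and exchange the order of integration. For fixed $v$, the times $t\geq\sigma_j^*$ with $V_j(t-\sigma^*_j)>v$ have measure $L_j(v)$. Those with $\beta(A(t)-j)+y(t)<v$ have measure at most $e_j(v)$. So the $j$'th integral is at most $\int_0^\infty L_j(v)\wedge e_j(v)\,dv$, which does not depend on the schedule. Take the supremum and then the expectation.
\end{proof}

The second lemma says that stretching a weighted family of intervals by a factor $\theta$ multiplies its truncated total coverage by at most $\theta$.

\begin{lemma}\label{lem:dilation}
Let $I_1,\ldots,I_M$ be bounded, possibly empty, intervals of the form $(a,b]$, with weights $\omega_1,\ldots,\omega_M\in[0,\infty]$. Let $\theta\geq1$, and let $I_m'$ be the interval with the same right endpoint as $I_m$ and length $\theta|I_m|$. Put $f\equiv\sum_m\omega_m1_{I_m}$ and $g\equiv\sum_m\omega_m1_{I'_m}$. Then for every $L\in[0,\infty)$,
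\begin{equation}\label{eq:dilation}
\int L\wedge g(x)\,dx\leq\theta\int L\wedge f(x)\,dx\,.
\end{equation}
The same holds if all left endpoints are kept fixed instead.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:upper}}
Let
\[
\theta\equiv c/\beta\ \ ,\ \ J(t)\equiv\#\{i;\sigma_i\leq t\}\ \ ,\ \ n(t)\equiv A(t)-J(t)\,.
\]
Then $n\geq0$ and $\int n(t)dt=D(\bs)$. For an integer $k\geq1$ and $x\in[0,\infty]$ define
\[
\ell_k(x)\equiv\int_{c(k-1)}^{ck}E\left[L(v)\wedge x\right]dv\,.
\]
This function is nondecreasing, with $\ell_k(0)=0$ and $\ell_k(\infty)<\infty$. It is a mixture of the functions $x\mapsto L\wedge x$ with $L$ finite. Hence \eqref{eq:dilation} remains true with $\ell_k(\cdot)$ in place of $L\wedge\cdot$.

\paragraph{Step 1: The surplus as a family of intervals.}
Let
\[
h_{i,k}\equiv\left|\{s\geq0;A(\sigma_i+s)-i<k\}\right|\ \ ,\ \ \Gamma_k\equiv\sum_{i=1}^N\ell_k(h_{i,k})\,.
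\]
For $v\in(c(k-1),ck]$, the condition $c(A(\sigma_i+s)-i)<v$ is the same as $A(\sigma_i+s)-i<k$. The set of $s$ which satisfy it and the set $\{s;V(s)>v\}$ are both initial intervals of $[0,\infty)$. Their intersection therefore has measure $L(v)\wedge h_{i,k}$, and \eqref{eq:layers} gives
\begin{equation}\label{eq:Gsum}
G_c(\bs)=\sum_{k\geq1}\Gamma_k\,.
\end{equation}

Fix $k$ and put $d(t)\equiv(k-n(t))^+$. To each time $t\in\mathbb{R}$ attach the interval $I(t)\equiv(A(t),A(t)+d(t)]$, and let
\[
f(x)\equiv\left|\{t\in\mathbb{R};x\in I(t)\}\right|\,.
\]
The pair $(A(t),J(t))$ takes finitely many values. So $f$ has the form required in Lemma \ref{lem:dilation}, the weights being lengths of time.

Note that $x\in I(t)$ if and only if $A(t)<x\leq J(t)+k$. For $1\leq i\leq N$ and $x\in(i+k-1,i+k]$, this says that $A(t)-i<k$ and $t\geq\sigma_i$, and hence $f(x)=h_{i,k}$. For all $t<\tau_1$ one has $I(t)=(0,k]$, so $f=\infty$ on $(0,k]$. Outside $(0,N+k]$ the function $f$ vanishes. Thus
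\begin{equation}\label{eq:f}
\int\ell_k(f(x))dx=k\ell_k(\infty)+\Gamma_k\,.
\end{equation}

\paragraph{Step 2: Proof of \eqref{eq:upper1}.}
Use Lemma \ref{lem:dual} with $y(t)=cn(t)$, whose integral is $cD(\bs)$. By \eqref{eq:Gsum}, it is enough to show that for every $k$,
\begin{equation}\label{eq:goal1}
B_k\equiv\sum_{j=1}^N\int_{c(k-1)}^{ck}E\left[L(v)\wedge e_j(v)\right]dv\leq(1+\theta)\Gamma_k\,.
\end{equation}
Stretch $I(t)$ by the factor $1+\theta$ about its right endpoint. This gives
\[
I'(t)\equiv\left(A(t)-\theta d(t),A(t)+d(t)\right]\ \ ,\ \ g(x)\equiv\left|\{t;x\in I'(t)\}\right|\,.
\]
Let $v\leq ck$ and let $t$ belong to the set in \eqref{eq:e}. Then
\[
0\leq A(t)-j<\theta(k-n(t))\,.
\]
In particular the integer $d(t)=k-n(t)$ is at least one. It follows that $j>A(t)-\theta d(t)$ and $j+1\leq A(t)+d(t)$, so $(j,j+1]\subseteq I'(t)$. Hence $e_j(v)\leq g(x)$ for every $x\in(j,j+1]$, and
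\[
B_k\leq\int_1^{N+1}\ell_k(g(x))dx\,.
\]
Next, $I'(t)=(-\theta k,k]$ for $t<\tau_1$ and $I'(t)=(N-\theta k,N+k]$ for $t\geq\sigma_N$. Therefore $g=\infty$ on $(-\theta k,1]\cup(N+1,N+k]$. This set has measure $(1+\theta)k$ and is disjoint from $(1,N+1]$. By Lemma \ref{lem:dilation} and \eqref{eq:f},
\[
B_k+(1+\theta)k\ell_k(\infty)\leq\int\ell_k(g(x))dx\leq(1+\theta)\left[k\ell_k(\infty)+\Gamma_k\right]\,.
\]
The finite terms $(1+\theta)k\ell_k(\infty)$ cancel, which proves \eqref{eq:goal1}.

\paragraph{Step 3: Proof of \eqref{eq:upper2}.}
Now $\theta\geq1$. Apply Lemma \ref{lem:dual} to $\hat\bt$ with $y(t)=cn(-t)$, whose integral is again $cD(\bs)$. Except for finitely many $t$, the number of arrivals of $\hat\bt$ up to time $-t$ is $N-A(t)$. Customer $N+1-i$ of $\hat\bt$ has arrived by that time exactly when $A(t)\leq i-1$, and then $i-1-A(t)$ customers have arrived after him. So the quantity \eqref{eq:e} for this customer is
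\[
\hat e_i(v)\equiv\left|\left\{t;\ A(t)\leq i-1\ ,\ \beta\left(i-1-A(t)\right)+cn(t)<v\right\}\right|\,.
\]
It is enough to show that for every $k$,
\begin{equation}\label{eq:goal2}
\hat B_k\equiv\sum_{i=1}^N\int_{c(k-1)}^{ck}E\left[L(v)\wedge\hat e_i(v)\right]dv\leq\theta\,\Gamma_k\,.
\end{equation}
This time stretch $I(t)$ by the factor $\theta$ about its left endpoint:
\[
I''(t)\equiv\left(A(t),A(t)+\theta d(t)\right]\ \ ,\ \ \hat g(x)\equiv\left|\{t;x\in I''(t)\}\right|\,.
\]
For $u\in(0,1)$ put $v_u\equiv c(k-u)$. If $t$ is counted in $\hat e_i(v_u)$, then
\[
0\leq i-1-A(t)<\theta\left(k-n(t)-u\right)\leq\theta d(t)-u\,,
\]
and so $i-1+u\in I''(t)$. Hence
\begin{equation}\label{eq:ehat}
\hat e_i(v_u)\leq\hat g(i-1+u)\,.
\end{equation}

To use \eqref{eq:ehat}, the two appearances of $v$ in \eqref{eq:goal2} have to be separated. The function $u\mapsto L(v_u)$ is nondecreasing and $u\mapsto\hat e_i(v_u)$ is nonincreasing. So for each $s\geq0$, the sets $\{u;L(v_u)>s\}$ and $\{u;\hat e_i(v_u)>s\}$ are intervals at opposite ends of $(0,1)$. If their lengths are $a$ and $b$, their intersection has length $(a+b-1)^+\leq ab$. Integration over $s$ yields
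\[
\int_0^1L(v_u)\wedge\hat e_i(v_u)\,du\leq\int_0^1\int_0^1L(v_{u'})\wedge\hat e_i(v_u)\,du'du\,.
\]
Multiply by $c$, take expectations, use \eqref{eq:ehat} and sum over $i$ to get
\[
\hat B_k\leq\sum_{i=1}^N\int_0^1\ell_k\left(\hat e_i(v_u)\right)du\leq\int_0^N\ell_k(\hat g(x))dx\,.
\]
For $t\geq\sigma_N$ one has $I''(t)=(N,N+\theta k]$, so $\hat g=\infty$ on this interval. By Lemma \ref{lem:dilation} and \eqref{eq:f},
\[
\hat B_k+\theta k\ell_k(\infty)\leq\int\ell_k(\hat g(x))dx\leq\theta\left[k\ell_k(\infty)+\Gamma_k\right]\,,
\]
which proves \eqref{eq:goal2}.\hfill$\blacksquare$

\subsection{Combining the stages}
Let $c=\kappa\gamma$ and let $\bs$ be the vector of start times under $p_\kappa$. Almost every realization of $\bs$ is admissible. Apply Proposition \ref{prop:upper} to each realization and average.

If $\beta=\kappa(\kappa-1)\gamma$, then $1+c/\beta=\kappa/(\kappa-1)$. If $\beta=(\kappa-1)\gamma$, then $c/\beta=\kappa/(\kappa-1)>1$. Hence both $H_{\kappa(\kappa-1)\gamma}(\bt)$ and $H_{(\kappa-1)\gamma}(\hat\bt)$ are at most
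\[
\frac\kappa{\kappa-1}\Big[(\kappa-1)\gamma ED(\bs)+EG_c(\bs)\Big]\leq\frac\kappa{\kappa-1}W(p_\kappa;\bt)\,,
\]
by Proposition \ref{prop:lower} with $c_1=c_2=c$. This proves \eqref{eq:main1} and \eqref{eq:main2}.

If $p$ satisfies condition \textbf{(c)} of Theorem \ref{thm:char}, the same argument with $c=c_2$ and $\beta=\gamma$ gives
\begin{equation}\label{eq:sufficient}
r(p)\geq\frac{c_1-\gamma}{c_2}\wedge\frac{\gamma}{\gamma+c_2}>0\,.
\end{equation}

\section{Upper bounds}\label{sec:limits}
In this section $V=v1_{[0,1)}$ for a constant $v>0$, and $\bt(M,T)$ denotes the symmetric vector in which $M$ customers arrive at each of the times $0,1,\ldots,T-1$. Welfare accrues at a rate equal to the marginal utility of the customer in service, if any, minus $\gamma$ times the number waiting. In hindsight one can serve only the last customer of each batch, so that nobody waits. The final batch can be used more fully. Hence
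\begin{equation}\label{eq:Hlower}
H_\beta(\bt(M,T))\geq v(T-1)+\sum_{a=0}^{M-1}(v-\beta a)^+\,.
\end{equation}
The sum is at least $v$. If $M\geq v/\beta$, it is also at least $\int_0^\infty(v-\beta a)^+da=v^2/(2\beta)$.

\subsection{Queue-length prices}
\begin{lemma}\label{lem:overload}
Let $r,\beta>0$, and let $p$ be a queue-length price such that $W(p;\bt)\geq rH_\beta(\bt)$ for all symmetric $\bt$ and all laws of $V$. Then $(1-r)p(n)\geq\gamma n$ for every $n\geq1$.
\end{lemma}
\begin{proof}
Take $v>p(n)$ and $\bt=\bt(n+1,T)$. Suppose that the server is free at an integer time $l<T$, as it is at time $0$. At least $n+1$ customers are then present. They leave at once, one after another, until one of them faces a rate below $v$. Since $p(n)<v$, he has at least $n$ customers behind him. He stays for exactly one minute, so the server is free again at time $l+1$.

Thus the welfare accrued in $[0,T)$ is at most $T(v-\gamma n)$. The welfare accrued later is at most $\sum_{a\geq0}(v-\gamma a)^+$, which does not depend on $T$. By \eqref{eq:Hlower}, $H_\beta\geq vT$. Letting $T\to\infty$ gives $v-\gamma n\geq rv$. Now let $v\downarrow p(n)$.
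\end{proof}

For $p=p_\kappa$ the lemma gives $r\leq1-\kappa^{-1}$, whatever $\beta$ is. Since $\varphi(\varphi-1)=1$ and $1-\varphi^{-1}=\varphi^{-2}$, \eqref{eq:constants} follows and the proof of Theorem \ref{thm:main} is complete.

\subsubsection*{Proof of Theorem \ref{thm:char}}
By \eqref{eq:sufficient}, \textbf{(c)} implies \textbf{(a)}, and clearly \textbf{(a)} implies \textbf{(b)}. Assume that $r\equiv r_{\rm rev}(p)>0$. Lemma \ref{lem:overload} gives $r<1$ and $p(n)\geq\gamma n/(1-r)$.

For the upper bound, take $n\geq0$ with $v\equiv p(n)>0$, and take $\bt=\bt(M,1)$. Every customer with at least $n$ others behind him leaves at once, so $W(p;\bt)\leq nv$. By \eqref{eq:Hlower},
\begin{equation}\label{eq:batch}
r\sum_{a=0}^{M-1}(v-\gamma a)^+\leq nv\,.
\end{equation}
This is impossible for $n=0$, and hence $p(0)=0$. For $n\geq1$ and large $M$ it gives $p(n)\leq2\gamma n/r$. Thus \textbf{(c)} holds.

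Finally, let $v=p(1)$. Lemma \ref{lem:overload} gives $v-\gamma\geq rv$, and \eqref{eq:batch} with $n=1$ and $M=3$ gives $3r(v-\gamma)\leq v$. Therefore $3r^2\leq1$.\hfill$\blacksquare$

\subsection{Online mechanisms}
\subsubsection*{Proof of Theorem \ref{thm:online}}
Choose the monetary unit so that $\gamma=1$. The case of a single customer shows that $r\leq1$. Take $v>1/r$ and $M=\lceil v/b\rceil$, and consider the vectors $\bt(M,T)$ for $T\geq1$.

For an integer $l\geq1$, all vectors with $T\geq l$ agree before time $l$. So the mechanism behaves in the same way on all of them until then. Let $q_l$ be the number of customers waiting just before time $l$. Nobody arrives in $(l-1,l)$, and hence the welfare accrued in that interval is at most $v-q_l$. Under $\bt(M,T)$, the welfare accrued from time $T$ on is at most
\[
v+\sum_{a=0}^{q_T-1}(v-a)^+\leq2v+F(q_T)\ \ ,\ \ F(q)\equiv\int_0^q(v-a)^+da\,.
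\]

Let $T$ be geometric on $\{1,2,\ldots\}$ with mean $rv$, independent of the mechanism's randomization. Then $P(T=l)=P(T\geq l)/(rv)$, so the expected welfare of the mechanism is at most
\[
2v+\sum_{l\geq1}P(T\geq l)\,E\left[v-q_l+\frac{F(q_l)}{rv}\right]\,.
\]
The concave function $q\mapsto v-q+F(q)/(rv)$ is maximal at $q=(1-r)v$, where it equals $v(1+r^2)/(2r)$. Since $\sum_lP(T\geq l)=rv$, the expected welfare is at most $2v+v^2(1+r^2)/2$. Averaging the assumed guarantee over $T$ and using \eqref{eq:Hlower} gives
\[
r\left[v(rv-1)+\frac{v^2}{2b}\right]\leq2v+\frac{v^2(1+r^2)}2\,.
\]
Divide by $v^2$ and let $v\to\infty$ to obtain \eqref{eq:frontier}.\hfill$\blacksquare$

\section{Long-run averages}\label{sec:longrun}
Let $\tau_1\leq\tau_2\leq\ldots$ be an infinite sequence of finite, possibly random, arrival times, independent of the utility processes. Put $\bt^N\equiv(\tau_1,\ldots,\tau_N)$. Let $Z_N(p)$ be the expected welfare which accrues before time $\tau_{N+1}$ under the price $p$, and define the long-run welfare per customer and its benchmark by
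\[
w(p)\equiv\liminf_{N\to\infty}\frac{Z_N(p)}N\ \ ,\ \ h(\beta)\equiv\liminf_{N\to\infty}\frac{H_\beta(\bt^N)}N\,.
\]
Any schedule for the infinite system gives a schedule for $\bt^N$ by ending all remaining services at time $\tau_{N+1}$. So no control of the durations has long-run welfare above $h(\gamma)$. For stable $M/G/1$ queues with integrable utilities and waiting times, the long-run welfare per customer is the objective of \cite{Jacobovic2022} divided by the arrival rate.

\begin{corollary}\label{cor:longrun}
Let $V$ be as in Section \ref{sec:model}.
\begin{enumerate}
\item For every arrival process, $w(p_\varphi)\geq\varphi^{-2}h(\gamma)$.
\item For renewal arrivals, $w(p_2)\geq h(\gamma)/2$.
\item Fix any arrival process and the law of $V$, and use the price $p(n)=\gamma^{2/3}n$. Then $h(\gamma)-w(p)\to0$ as $\gamma\downarrow0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\kappa>1$. Under $p_\kappa$, the infinite system and the system with arrivals $\bt^N$ agree before time $\tau_{N+1}$. After that time, customer $i$ of the finite system has $N-i$ customers behind him, so he is served only while $V_i>\kappa\gamma(N-i)$. Hence
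\[
0\leq W(p_\kappa;\bt^N)-Z_N(p_\kappa)\leq\sum_{a=0}^{N-1}E\int_0^\infty V(s)1_{(\kappa\gamma a,\infty)}(V(s))ds\,.
\]
By \eqref{eq:integrable} and dominated convergence the summands tend to zero as $a\to\infty$, so the sum is $o(N)$. The first two claims now follow from Theorem \ref{thm:main}.

For the third, let $\gamma<1$ and $\kappa=\gamma^{-1/3}$. Then $p=p_\kappa$ and $\kappa(\kappa-1)\gamma\leq\gamma^{1/3}$, so \eqref{eq:main1} gives
\[
\left(1-\gamma^{1/3}\right)h\left(\gamma^{1/3}\right)\leq w(p)\leq h(\gamma)\,.
\]
The function $h$ is nonincreasing and bounded by the expectation in \eqref{eq:integrable}. Therefore both sides tend to $h(0+)$.
\end{proof}

\section{Future research}\label{sec:future}
The following questions remain open.
\begin{enumerate}
\item The best guarantee of an online mechanism lies in $[\varphi^{-2},\varphi^{-1}]$, and in $[1/2,\varphi^{-1}]$ for reversible arrivals. What are the exact values?

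\item Does \eqref{eq:main2} hold with $\bt$ in place of $\hat\bt$? If so, $p_2$ guarantees one half for all arrival times.

\item The benchmark here cannot preempt, reorder customers by their utilities or reject them on arrival. Against stronger benchmarks, or with several servers, which assumptions on the arrivals allow a prior-free guarantee?

\item Can the iid assumption be weakened to an arbitrary population which arrives in uniformly random order?
\end{enumerate}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:dilation}}
The statement about left endpoints follows from the one about right endpoints by reflection. Empty intervals may be discarded, and $L=0$ is trivial. Replacing $\omega_m$ by $\omega_m\wedge L$ changes neither side of \eqref{eq:dilation}, so the weights may be assumed finite. Both sides are continuous and positively homogeneous in $(L,\omega_1,\ldots,\omega_M)$, so these numbers may be assumed to be integers. After repeating $I_m$ exactly $\omega_m$ times, all weights equal one.

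\paragraph{Unions.} For every set $K$ of indices,
\begin{equation}\label{eq:union}
\Big|\bigcup_{m\in K}I'_m\Big|\leq\theta\,\Big|\bigcup_{m\in K}I_m\Big|\,.
\end{equation}
Indeed, let $(a,b]$ be a connected component of the union on the right. If $I_m\subseteq(a,b]$, then stretching moves its left endpoint by $(\theta-1)|I_m|\leq(\theta-1)(b-a)$. So $I'_m$ lies in $(a-(\theta-1)(b-a),b]$, which has length $\theta(b-a)$. Summing over the components gives \eqref{eq:union}.

\paragraph{Colouring.} The intervals $I'_m$ can be coloured with $L$ colours so that every point $x$ is covered by exactly $L\wedge g(x)$ different colours. This is a classical property of interval systems (see, \textit{e.g.,} \cite{Berge1972}), and a direct proof is short.

Go through the intervals $I'_m$ in nondecreasing order of their left endpoints. The \textit{reach} of a colour is the largest right endpoint of an interval which has received it so far, or $-\infty$ if there is none. Give each interval a colour of smallest reach.

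Fix $x$ and stop when all intervals with left endpoint below $x$ have been coloured. A colour covers $x$ if and only if its reach at this stage is at least $x$. If all colours cover $x$, then $g(x)\geq L$ and the claim holds. Otherwise the smallest reach has been below $x$ at every step so far. Then each interval which contains $x$ received a colour that did not yet cover $x$. These $g(x)$ intervals have different colours, so $g(x)<L$ and the claim holds again.

\paragraph{Conclusion.} Let $K_1,\ldots,K_L$ be the colour classes. A point $x$ belongs to at most $L\wedge f(x)$ of the sets $\bigcup_{m\in K_l}I_m$. Hence, by the colouring and \eqref{eq:union},
\[
\int L\wedge g(x)\,dx=\sum_{l=1}^L\Big|\bigcup_{m\in K_l}I'_m\Big|\leq\theta\sum_{l=1}^L\Big|\bigcup_{m\in K_l}I_m\Big|\leq\theta\int L\wedge f(x)\,dx\,.
\]
\hfill$\blacksquare$

\end{document}
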